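# Polar Codes for Indecomposable Finite-State Channels: Memoryless Scaling and Decoding in Time Nearly Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a channel with $s$ states, the trellis decoder for a polar code of length $N$ takes $O(s^3N\log N)$ operations. Neural decoders have been proposed to avoid this cost. We study how much channel memory has to cost for Arıkan's unmodified code, with uniform inputs, on indecomposable finite-state channels.

First, memory does not change the worst-case scaling exponent. The gap to the symmetric information rate is $O(N^{-1/\mu})$ for every $\mu$ above the worst-case memoryless exponent, which is at most $4.714$. The constant depends on the channel only through its mixing time and $\log s$.

Second, at any fixed gap $\varepsilon$ and for a finite output alphabet $\mathcal Y$, long polar codes can be decoded with $s|\mathcal Y|\,\mathrm{poly}(\log s,1/\varepsilon)+O(\log N)$ operations per symbol. The decoder needs only a channel simulator whose state can be read and set, and its upper levels are common to all channels. For general outputs and a known model, the number of trellis branches replaces $s|\mathcal Y|$.

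Third, the exponent of $s$ is optimal for the total cost under simulator access. When the mixing time is polylogarithmic, and the gap and output alphabet are fixed, we design and decode a code with $s\,\mathrm{polylog}(s)$ operations in all. On some such channels, every coding scheme of rate $1/4$ needs $\Omega(s/\log^2 s)$.

## I. Introduction

Polar codes achieve the symmetric capacity of binary-input memoryless channels under successive cancellation (SC) decoding, which takes $O(N\log N)$ operations [2]. Their speed of convergence is also known to a good approximation. A gap $\varepsilon$ to capacity requires a block length of about $\varepsilon^{-\mu}$, where the *scaling exponent* $\mu$ lies between $3.57$ and $4.714$ [7], [8].

The same codes achieve the symmetric information rate of finite-state channels (FSCs) [4], [5], but both quantitative statements become weaker. The SC trellis (SCT) decoder [3] replaces each scalar message by a pair of $s\times s$ matrices, which multiplies the running time by $s^3$. The polarization theorems are asymptotic in the rate and give no scaling exponent.

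Aharoni, Huleihel, Pfister and Permuter [1] addressed the running time with a neural SC (NSC) decoder. Its cost is $O(kdN\log N)$, where $d$ is the message dimension and $k$ is the network width. Their consistency theorem fixes $N$ and does not bound the size of the networks. It therefore leaves open how the cost of a good decoder must grow with $s$. They also asked for one decoder common to all channels, preceded by a channel-dependent embedding.

### A. Contribution

We prove three results. None of them changes the encoder or uses an interleaver or guard symbols.

*Block length.* Every uniform upper bound on the scaling exponent of memoryless channels holds for indecomposable FSCs, up to an arbitrarily small loss (Theorem 1). The theorem covers all exponentially mixing stationary processes with finite mutual information between past and future. This includes the moving-average Gaussian noise channel of [1], whose state space is continuous. The memoryless lower bound on the exponent also transfers, provided the information density has fluctuations of order $\sqrt N$ (Theorem 2).

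*Decoding.* For finite output alphabets, the posteriors of the SCT decoder can be approximated in time linear in $s$ and polynomial in the length (Theorem 3). At a fixed gap, this is needed only on frames of length $O(\log s)$. Above the frames it suffices to run the memoryless SC decoder with one hard limiter (Theorem 4). For a fixed gap and output alphabet, the decoding cost therefore falls from
$$O(s^3N\log N)\qquad\text{to}\qquad O\big(s\,\mathrm{polylog}(s)\,N+N\log N\big).$$
For a dense transition matrix and large $s$, the first term is smaller than the cost of a single forward pass through the trellis.

*Optimality.* With simulator access, the total cost of design and decoding cannot be smaller than $s/\mathrm{polylog}(s)$, whatever code is used (Theorem 5).

The coding results are for uniform inputs. They assume a known model or a simulator with an accessible state, which is stronger than the input-output samples used in [1]. The polynomial in $1/\varepsilon$ has high degree, and we report no experiments.

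### B. Related work

Polynomial gaps to capacity for memoryless channels were established in [7], [9]. The exponent was bounded by $4.714$ in [8] and by $4.63$ in [10]. Our proof borrows from [8] a potential function with a small power at the reliable end.

Şaşoğlu and Tal [4] proved polarization under $\psi$-mixing by showing that neighboring blocks become almost independent. Shuval and Tal [5] completed the theory of fast polarization for finite-state processes. Lemma 1 is a quantitative form of the near-independence idea of [4].

The closest earlier result is due to Guruswami, Nakkiran and Sudan [6]. They obtained a polynomial gap, with an unspecified exponent, for hidden Markov sources and additive Markov noise. They change the code by applying separate transforms across interleaved positions, in the manner of multilevel coding [11], and they decode with the forward algorithm. We know of no earlier scaling exponent for Arıkan's own code on FSCs, and no earlier SC decoder for general FSCs whose proved cost is subquadratic in $s$. The cubic bound is still the reference point in [12].

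The decoder combines a syndrome trellis [13] with a particle filter [14]. The additive error analysis of approximate filters goes back at least to [15]. We also use ideas from mismatched polar decoding [16] and from proofs of fast polarization [17], [18].

### C. Organization

Section II fixes notation. Section III treats the block length, Section IV the decoder, and Section V the lower bound. The proofs are in Section VI, and Section VII concludes.

## II. Notations and Preliminaries

Logarithms are to base $2$, $[N]=\{1,\dots,N\}$, and $h_2$ is the binary entropy function. The letters $C,c$ denote positive constants that may change between occurrences. Running times count arithmetic operations, memory accesses, random draws and calls to the channel.

If a bit has conditional entropy $H$ and maximum a posteriori (MAP) error probability $p$, then
$$2p\le H\le h_2(p)\le 2\sqrt p.\tag{1}$$

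### A. Processes with memory

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be stationary, with $X_t\in\{0,1\}$. Put
$$E=\mathsf I\big((X,Y)_{\le0};(X,Y)_{>0}\big).$$
Let $\beta(g)$ be the total variation distance between the joint law of $(X,Y)_{\le0}$ and $(X,Y)_{>g}$ and the product of their laws.

**Definition 1.** The process has *memory at most* $\Lambda\ge1$ if $E\le\Lambda$ and $\beta(g)\le2^{1-g/\Lambda}$ for all $g\ge0$.

The divergence between the joint law of $r$ consecutive time intervals and the product of their marginals is at most $(r-1)E$, by the chain rule. So if the intervals are split into two groups in any way,
$$\mathsf I(\text{first group};\text{second group})\le(r-1)E.\tag{2}$$
Let $\bar H=\lim_N \mathsf H(X^N|Y^N)/N$. Subadditivity, and (2) applied to a block and its two sides, give
$$\bar H\le\tfrac1N\mathsf H(X^N|Y^N)\le\bar H+2E/N.\tag{3}$$

### B. Finite-state channels

An FSC with $s\ge2$ states is a kernel $W(y,\sigma'|x,\sigma)$, where $\sigma$ and $\sigma'$ are the states before and after a transmission. Inputs are independent and uniform, so the states form a Markov chain.

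The *mixing time* $\tau$ is the least number of steps after which the state distributions from any two initial states are within total variation distance $1/2$. It is finite for every indecomposable FSC. After $t$ steps from any state, the chain is within $2^{-\lfloor t/\tau\rfloor}$ of its stationary law $\pi$. The channel starts from $\pi$ throughout.

Past and future are independent given the present state, so $E\le\log s$. Hence the channel has memory at most
$$\Lambda=\max\{\tau,\log s\}.$$
Its symmetric information rate is $\mathsf I(W)=1-\bar H$.

We consider two forms of access to the channel, each with a size parameter $A$.

- *Simulator access.* The alphabet $\mathcal Y$ is finite, and a call with $(x,\sigma)$ returns a sample of $(y,\sigma')$. Here $A=s|\mathcal Y|$.
- *Trellis access.* The output alphabet is arbitrary. Besides simulating, we can list the branches $(\sigma,x,\sigma')$ of positive probability and evaluate the density $W$ on them. Here $A$ is the number of branches.

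In both cases the designer knows $s$ and $\Lambda$. An upper bound on $\Lambda$ may be used in its place.

### C. Polar codes

For $N=2^n$, let $U^N=X^NG_N$, where $G_N=G_N^{-1}$ is Arıkan's transform with bit reversal. Split $X^{KL}$ into $K$ consecutive blocks of length $L$, with transforms $V^{(1)},\dots,V^{(K)}$. The recursive definition of the transform gives
$$(U_{(i-1)K+1},\dots,U_{iK})=(V^{(1)}_i,\dots,V^{(K)}_i)\,G_K,\qquad i\in[L].\tag{4}$$
For $K=2$ this reads $U_{2i-1}=V_i^{(1)}\oplus V_i^{(2)}$ and $U_{2i}=V_i^{(2)}$.

Write $H_N^{(i)}=\mathsf H(U_i|U^{i-1},Y^N)$. Define a random index by $i_0=1$ and either $i_l=2i_{l-1}-1$ (a *minus step*) or $i_l=2i_{l-1}$ (a *plus step*). The steps are independent and equiprobable. Put $H_l=H_{2^l}^{(i_l)}$.

Frozen bits are uniform and known to both ends. An SC decoder then makes a block error exactly when some information bit would be decided wrongly given the true earlier bits. All bit error probabilities below are computed with the true earlier bits. The memoryless SC rules for log-likelihood ratios $\ell=\ln(P(0)/P(1))$ are
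$$F(\ell_1,\ell_2)=2\tanh^{-1}\!\big(\tanh\tfrac{\ell_1}2\tanh\tfrac{\ell_2}2\big),\qquad G(\ell_1,\ell_2,u)=\ell_2+(-1)^u\ell_1.$$

### D. Memoryless scaling exponents

Let $f(h)=h(1-h)$. A *memoryless source* is an i.i.d. sequence of pairs $(X_t,Y_t)$ with binary $X_t$. By the usual symmetrization, its process $H_l$ is that of a binary memoryless symmetric channel.

Let $\mu^+$ be the infimum of the $\mu$ for which some $C$ satisfies
$$\mathbb Ef(H_k)\le C2^{-k/\mu}\tag{5}$$
for all $k$ and all memoryless sources. Let $\mu^-$ be the supremum of the $\mu$ for which some $c>0$ satisfies
$$\mathbb Ef(H_k)\ge c\,2^{-k/\mu}f(H_0)\tag{6}$$
for all $k$ and all memoryless sources. It is known that
$$3.57\le\mu^-\le\mu^+\le4.714.$$

The lower bound is the estimate (6) proved in [7]. For the upper bound, [8, Eq. (34) and Theorem 2] shows that a fraction at least $1-H_0-C2^{-k/4.714}$ of the indices have Bhattacharyya parameter at most $2^{-k}$, with $C$ universal. Their entropies are then at most $2^{-k}$, and $\mathbb EH_k=H_0$ gives (5).

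## III. Block Length for Channels with Memory

The first theorem shows that the upper exponent $\mu^+$ governs processes with memory.

**Theorem 1 (Memory does not slow polarization).** Let $\mu>\mu^+$ and $\nu>0$. There is $C=C(\mu,\nu)$ such that every stationary process with memory at most $\Lambda$ satisfies, for every $N=2^n$,
$$\mathbb Ef(H_n)\le C(\Lambda/N)^{1/\mu},\tag{7}$$
$$\frac1N\big|\{i:H_N^{(i)}\le N^{-\nu}\}\big|\ \ge\ 1-\bar H-C\Lambda^{1/\mu^+}N^{-1/\mu}.\tag{8}$$

For a channel with uniform inputs, (1) and (8) give a polar code of rate at least $\mathsf I(W)-\varepsilon$ and SC block error probability at most $N^{1-\nu}$ whenever
$$N\ge C\,\Lambda^{\mu/\mu^+}\varepsilon^{-\mu}.\tag{9}$$
The number of states enters only through its logarithm and the mixing time. Memoryless channels are FSCs, so $\mu^+$ cannot be lowered in (7).

A simpler argument would cut the block into independent frames of length $L$ and let polarization begin there. It loses about $\Lambda/L+(L/N)^{1/\mu}$ and so gives the exponent $\mu+1$. The proof instead compares the process with a new memoryless source at every level. The comparison errors decay faster than the unpolarized fraction, so every level beyond $\log\Lambda$ contributes.

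**Remark 1.** The channel $Y_t=X_t+Z_t+\theta Z_{t-1}$, with white Gaussian $Z_t$ and $|\theta|<1$, has $\beta(1)=0$ and $E=\frac12\log\frac1{1-\theta^2}$. Theorem 1 therefore applies to it. For the value $\theta=0.9$ used in [1], one can take $\Lambda=2$.

For the converse, let $\iota_N=-\log P(X^N|Y^N)$.

**Theorem 2 (Memory does not speed up polarization).** Consider a stationary process with finite memory such that
$$\limsup_{n\to\infty}N^{-1/2}\,\mathbb E|\iota_N-\mathbb E\iota_N|>0,\qquad N=2^n.$$
For every $\mu\in(2,\mu^-)$ there is $c>0$ with $\mathbb Ef(H_n)\ge cN^{-1/\mu}$ for all large $n$. If the process is a channel with uniform inputs, every sufficiently long polar code with SC block error probability at most $1/N$ has rate at most $\mathsf I(W)-cN^{-1/\mu}$.

The hypothesis holds whenever $\iota_N$ satisfies a central limit theorem with positive variance.

## IV. Decoding in Time Nearly Linear in the Number of States

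We first compute a single SC posterior without forming matrices. We then show that such computations are needed only on short frames.

### A. Computing a posterior

Fix a length $L=2^l\ge2$ and an index $i\in[L]$. Let $i_l=i$ and $i_{j-1}=\lceil i_j/2\rceil$. Define the *bit* of a dyadic time interval of length $2^j$ to be coordinate $i_j$ of the transform of the inputs in that interval.

Suppose the two halves of the interval have bits $v'$ and $v''$. By (4), the bit of the interval is $v'\oplus v''$ if $i_j$ is odd and $v''$ if $i_j$ is even. In the even case, call $v'\oplus v''$ a *check*. The bit of the whole block is $U_i$, and Lemma 4 below shows that knowing all checks is equivalent to knowing $U^{i-1}$.

These bits can be computed from left to right with a stack. Push each input, and merge the top two entries whenever their intervals are siblings. Emit each check when it is formed. The channel state together with the stack is then a hidden Markov state, observed through the channel outputs and the checks. The required posterior is the filtering distribution of the final stack bit.

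**Algorithm 1: Estimating $P(U_i=1|u^{i-1},y^L)$ with a simulator**

*Input:* $u^{i-1}$, $y^L$, an estimate $\hat\pi$ of $\pi$, and a sample size $M$.

1. Compute the checks of the word $(u^{i-1},0,\dots,0)G_L$. Let $o_t$ consist of $y_t$ and the checks emitted at time $t$.
2. Let $\hat\alpha_0$ be $\hat\pi$ with an empty stack.
3. For $t=1,\dots,L$:
   - Draw $M$ independent samples from $\hat\alpha_{t-1}$.
   - Advance each with a uniform input, one simulator call and a stack update.
   - Keep those that emit $o_t$, and let $\hat\alpha_t$ be their empirical distribution. If none remains, return $1/2$.
4. Return the probability under $\hat\alpha_L$ that the stack bit is $1$.

With trellis access, step 3 is replaced by the exact forward recursion.

**Theorem 3 (SC posteriors).** For every FSC, length $L$, index $i$ and $\delta\in(0,1)$, the resulting estimate $\hat p$ satisfies
$$\mathbb E\big|\hat p-P(U_i=1|U^{i-1},Y^L)\big|\le\|\hat\pi-\pi\|_1+\delta.$$
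With simulator access this holds for $M=\lceil2AL^3/\delta^2\rceil$, at cost $O(AL^4\delta^{-2}\log L)$. With trellis access it holds even with $\delta=0$, at cost $O(AL^2\log L)$.

The expectation includes the channel realization. No lower bound on transition probabilities and no filter stability is assumed.

**Corollary 1 (Short codes).** Let $\mu>\mu^+$, $\varepsilon\in(0,1/2)$, and let $N$ satisfy (9) with $C=C(\mu)$. Given either form of access to an indecomposable FSC, a randomized design finds, with probability at least $0.9$, a polar code of rate at least $\mathsf I(W)-\varepsilon$ and a decoder with block error probability at most $1/N$. Design and decoding together take $A\,N^{O(1)}$ operations.

### B. A decoder with common upper levels

For long codes, set $\rho=c\,\varepsilon^{32}$ with $c$ a small absolute constant. Let $L_0$ and $L_1$ be the smallest powers of two with
$$L_0\ge 2\rho^{-1}\log s,\qquad L_1\ge C\Lambda\rho^{-5},$$
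where $C$ is a large absolute constant.

**Algorithm 2: SC decoding for $N\ge L_1$**

Follow the usual SC schedule, with messages computed as follows.

1. On each frame of length $L_0$, obtain the required posterior from Theorem 3 with $\delta=\rho^2$ and fresh randomness. Clip it to $[\rho,1-\rho]$.
2. Apply the memoryless rules $F,G$ up to length $L_1$.
3. Replace each log-likelihood ratio at that level by $\pm\frac12\ln(1/\rho)$ according to its sign, taking $+$ at zero.
4. Apply $F,G$ up to length $N$.

Steps 2–4 depend on the channel only through the two lengths.

**Theorem 4 (Long codes).** Fix $\gamma\in(0,1/2)$. Suppose either form of access to an indecomposable FSC is given, $\varepsilon\in(0,1/2)$, and $N\ge(\Lambda/\varepsilon)^{C(\gamma)}$ is a power of two. A randomized design taking $A\,\mathrm{poly}(\Lambda/\varepsilon)+O(N)$ operations finds, with probability at least $0.9$, an estimate $\hat\pi$ and an information set such that:

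1. The rate is at least $\mathsf I(W)-\varepsilon$.
2. Algorithm 2 has block error probability at most $2^{-N^\gamma}$.
3. Algorithm 2 takes
$$N\cdot A\,\mathrm{poly}(\log s,1/\varepsilon)+O(N\log N)$$
operations. This bound does not involve the mixing time.

For an intersymbol interference channel with memory $m$, the trellis has $A=2^{m+1}$ branches. At a fixed gap, the cost per symbol becomes $2^m\mathrm{poly}(m)+O(\log N)$, compared with $O(8^m\log N)$ for the SCT decoder.

**Remark 2.** For the rate and the error probability, the proof uses only one property of step 1: its average cross-entropy is at most $\bar H+O(\rho)$. Any front end with this property can be substituted, including an NSC decoder trained at length $L_0$. This gives a common decoder of the kind sought in [1], with the embedding acting on a frame and its decoded bits rather than on one output symbol.

## V. A Matching Lower Bound

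Suppose $\tau=\mathrm{polylog}(s)$, and fix $\varepsilon$ and $|\mathcal Y|$. By Corollary 1, a code of length $\mathrm{polylog}(s)$ can be designed and decoded with $s\,\mathrm{polylog}(s)$ operations in all. The next theorem shows that this is optimal up to logarithmic factors.

**Theorem 5 (Linear cost is necessary).** For every large $s$ there is a family of binary-output FSCs with $s$ states, $\tau=O(\log s)$ and $\mathsf I(W)\ge3/4$, with the following property. Consider any coding scheme of length $N\ge32$ and rate at least $1/4$ whose designer, encoder and decoder make at most $Q$ simulator calls in total. If its average error probability is at most $1/2$ on every channel in the family, then
$$N+Q\ge c\,s/\log^2s.$$

The scheme may use shared randomness and unlimited computation. The theorem bounds the total cost. It does not bound the cost per symbol of a code much longer than $s$.

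## VI. Proofs

### A. Proof of Theorem 1

The proof uses three lemmas. The first compares the process with a memoryless source over a bounded number of levels.

**Lemma 1 (Decoupling).** Let $L=2^l\ge\Lambda$. There are memoryless sources $\widetilde W_1,\dots,\widetilde W_L$ with the following property. Let $\widetilde H_{l,k}$ be the entropy obtained from $\widetilde W_{i_l}$ by following steps $l+1,\dots,l+k$ of the random index. For every $k\ge0$,
$$\mathbb E|H_{l+k}-\widetilde H_{l,k}|\le C_k(\Lambda/L)^{0.9}.$$

The second gives a contraction near $0$ and $1$. For $0<\alpha\le1/2$, put
$$\varphi_\alpha(h)=h^\alpha(1-h)^{1/2}.$$
Note that $f\le\sqrt f=\varphi_{1/2}\le\varphi_\alpha\le1$.

**Lemma 2 (Contraction at the ends).** There is an absolute integer $k_0$ such that, for each $\alpha$, some $a\in(0,1/2)$ has the following property. If $L=2^l\ge\Lambda$, then on the event $H_l\notin[a,1-a]$,
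$$\mathbb E[\varphi_\alpha(H_{l+k_0})\mid i_l]\le2^{-0.4k_0}\varphi_\alpha(H_l)+\xi_l,$$
where $\xi_l\ge0$ and $\mathbb E\xi_l\le C_\alpha(\Lambda/L)^{0.4}$. For memoryless sources the inequality holds at every level with $\xi_l=0$.

The third makes (5) sensitive to the starting entropy.

**Lemma 3 (Relative memoryless bound).** For $\mu_1>\mu^+$, every memoryless source and every multiple $k$ of $k_0$ satisfy
$$\mathbb Ef(H_k)\le C(\mu_1)\,2^{-k/\mu_1}\sqrt{f(H_0)}.$$

To prove the theorem, choose $\mu^+<\mu_1<\mu_2<\mu$ and $\alpha\in(0,1/2]$ with $\alpha\nu\le1/\mu_2-1/\mu$. Put
$$\Phi_l=\mathbb E\varphi_\alpha(H_l),\qquad \epsilon_l=(\Lambda/2^l)^{0.4},$$
and consider levels with $2^l\ge\Lambda$. Since $\mathbb P(H_l\in[a,1-a])\le(2/a)\,\mathbb Ef(H_l)$, Lemma 2 gives
$$\Phi_{l+k_0}\le2^{-0.4k_0}\Phi_l+C\,\mathbb Ef(H_l)+C\epsilon_l.\tag{10}$$

The function $f$ is $1$-Lipschitz, so $\sqrt{f(h')}\le\sqrt{f(h)}+\sqrt{|h-h'|}$. Lemmas 1 and 3 therefore give, for multiples $j$ of $k_0$,
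$$\mathbb Ef(H_{l+j})\le C2^{-j/\mu_1}\,\mathbb E\sqrt{f(\widetilde H_{l,0})}+C_j\epsilon_l\le C2^{-j/\mu_1}\Phi_l+C_j\epsilon_l.\tag{11}$$

Iterate (10) over $k$ levels, where $k$ is a multiple of $k_0$, and substitute (11). Because $1/\mu_1<0.4$, summing the geometric series gives
$$\Phi_{l+k}\le C2^{-k/\mu_1}\Phi_l+C_k\epsilon_l,$$
where $C$ does not depend on $k$. Fix $k$ so large that $C2^{-k/\mu_1}\le2^{-k/\mu_2}$.

If $N\ge\Lambda$, iterate this inequality from the level $l\equiv n\pmod k$ with $\Lambda\le2^l<2^k\Lambda$. Using $\Phi_l\le1$ and $1/\mu_2<0.4$, we obtain
$$\Phi_n\le C(\Lambda/N)^{1/\mu_2}.$$
This implies (7).

For (8), use the pointwise inequality
$$1-h\le\mathbf 1\{h\le N^{-\nu}\}+N^{\alpha\nu}\varphi_\alpha(h).$$
Take expectations at $h=H_n$. By the chain rule $\mathbb EH_n=\mathsf H(X^N|Y^N)/N$, so (3) gives
$$\mathbb P(H_n\le N^{-\nu})\ge1-\bar H-2\Lambda/N-C\Lambda^{1/\mu_2}N^{-1/\mu}.$$
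This proves (8). If $N<\Lambda$, both claims are trivial. ∎

#### 1) Proof of Lemma 1

Let $g=\lceil\Lambda(1+2\log(L/\Lambda))\rceil$. Then $\beta(g)\le(\Lambda/L)^2$ and $g/L\le C(\Lambda/L)^{0.9}$. We may assume $g<L$, since otherwise the claim is trivial.

*Trim* each block of length $L$ by setting its first $g$ inputs to zero and deleting its first $g$ outputs. Primes denote trimmed quantities. Let $\widetilde W_i$ be the source whose bit is coordinate $i$ of the transform of one trimmed block. Its side information is the earlier coordinates and the remaining outputs.

Consider $K=2^k$ consecutive blocks. Let $\Gamma$ consist of the original inputs and outputs at all trimmed times. The difference $U\oplus U'$ is a function of $\Gamma$. Hence, for $j\in[KL]$,
$$J_j:=\mathsf H(U_j|U^{j-1},Y,\Gamma)=\mathsf H(U'_j|U'^{\,j-1},Y',\Gamma).$$
This number is at most each of $H_{KL}^{(j)}$ and $H'^{(j)}_{KL}$. By the chain rule and (2),
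$$\sum_j\big(H_{KL}^{(j)}-J_j\big)=\mathsf I(X;\Gamma|Y)\le Kg,$$
$$\sum_j\big(H'^{(j)}_{KL}-J_j\big)=\mathsf I(X';\Gamma|Y')\le\mathsf I(X',Y';\Gamma)\le2K\Lambda.$$
So the average of $|H_{KL}^{(j)}-H'^{(j)}_{KL}|$ is at most $(g+2\Lambda)/L$.

The $K$ trimmed blocks are within total variation distance $K\beta(g)$ of independent blocks. For independent blocks, (4) identifies the entropies with the values of $\widetilde H_{l,k}$. Changing a joint law by $\delta$ in total variation changes the conditional entropy of a bit by at most $2\delta+(1+\delta)h_2(\delta/(1+\delta))\le4\sqrt\delta$, whatever the side information [19]. This step adds at most $4\sqrt K\Lambda/L$. ∎

#### 2) Proof of Lemma 2

Let $K=2^k$ and condition on $i_l=i$.

*Entropies near $0$.* By (4) and the chain rule, the entropies of the $K$ descendants of $i$ sum to at most $KH_l$. In particular, $H_{l+k}\le KH_l$. We claim that if the $k$ steps include at least four plus steps, then
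$$H_{l+k}\le4K^2\big(H_l^2+\sqrt{\beta(L)}\big).\tag{12}$$

Suppose the steps lead to position $j\in[K]$ in (4) and include $r$ plus steps. A word whose transform has its first nonzero coordinate at $j$ has weight at least $2^r$. This follows by induction on the last step. After a minus step, one half of the word has its first nonzero transform coordinate at $\lceil j/2\rceil$. After a plus step, both halves do.

The earlier bits of $U$ determine the first $i-1$ transform coordinates of every block. Form the MAP estimate of each $V_i^{(b)}$ from these coordinates and the outputs of block $b$. Its error event depends only on block $b$ and has probability at most $H_l$. Among the words of length $K$ with the known first $j-1$ transform coordinates, select one nearest to these estimates. Its $j$th transform coordinate is correct unless at least $2^{r-1}\ge8$ estimates are wrong.

Eight errors include four in blocks whose numbers have the same parity. Such blocks are separated by at least $L$ symbols. The error probability is therefore at most $K^4(H_l^4+3\beta(L))$, and (1) gives (12).

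For $k\ge2$, fewer than four plus steps occur with probability at most $k^32^{-k}$. Thus, when $H_l<a$,
$$\mathbb E[H_{l+k}^\alpha\mid i_l]\le\big(k^32^{-k/2}+(4K^2a)^\alpha\big)H_l^\alpha+C_k\,\beta(L)^{\alpha/2}.\tag{13}$$

*Entropies near $1$.* For a memoryless source, put $I=1-H$ and $\Delta=1-2P(X=1|Y)$. Then
$$\mathbb E\Delta^2/(2\ln2)\le I\le\mathbb E\Delta^2.$$
A minus step squares $\mathbb E\Delta^2$, so it takes $I$ to at most $2I^2$. Any step takes $I$ to at most $2I$. After $k$ steps the value is at most $KI$, and it is at most $K^2I^2$ if a minus step occurs.

Apply this to $\widetilde W_i$, and write $d_j=|H_{l+j}-\widetilde H_{l,j}|$. When $H_l>1-a$, we get
$$\mathbb E\big[\sqrt{1-H_{l+k}}\mid i_l\big]\le\big(2^{-k/2}+K\sqrt a\big)\sqrt{1-H_l}+C_k\,\mathbb E\big[\sqrt{d_0}+\sqrt{d_k}\mid i_l\big].\tag{14}$$

*Choice of constants.* Choose $k=k_0$ with $k^32^{-k/2}\le\frac14\,2^{-0.4k}$. Then choose $a$ so that $(4K^2a)^\alpha$ and $K\sqrt a$ are also at most $\frac14\,2^{-0.4k}$.

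Everywhere, $\varphi_\alpha(h)\le\min\{h^\alpha,\sqrt{1-h}\}$. Moreover, $h^\alpha\le2\varphi_\alpha(h)$ for $h<a$, and $\sqrt{1-h}\le2\varphi_\alpha(h)$ for $h>1-a$. So (13) and (14) give the stated contraction. Their last terms have expectation at most $C_\alpha(\Lambda/L)^{0.4}$, by Definition 1, Lemma 1 and Jensen's inequality. For a memoryless source, $\beta=0$ and no trimming is needed, so both terms vanish. ∎

#### 3) Proof of Lemma 3

Use Lemma 2 with $\alpha=1/2$. Let $T\ge0$ be the first multiple of $k_0$ at which $H_T\in[a,1-a]$. For multiples $j$ of $k_0$, iteration gives
$$\mathbb E\big[\sqrt{f(H_j)};\,T\ge j\big]\le2^{-0.4j}\sqrt{f(H_0)}.$$
Hence $\mathbb P(T=j)\le C2^{-0.4j}\sqrt{f(H_0)}$. Apply (5) to the memoryless source reached at time $T$:
$$\mathbb Ef(H_k)\le\Big(2^{-0.4k}+C\sum_{j\le k}2^{-0.4j}\,2^{-(k-j)/\mu_1}\Big)\sqrt{f(H_0)}.$$
The claim follows because $1/\mu_1<0.4$. ∎

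### B. Proof of Theorem 2

Constants in this proof may depend on the process. Put $e_l=\mathbb Ef(H_l)$ and choose $\mu<\mu_1<\mu^-$. Lemma 1 and (6) give, for large $l$,
$$e_{l+k}\ge c\,2^{-k/\mu_1}e_l-C_k2^{-0.9l}.\tag{15}$$
Fix $k$ with $c\,2^{-k/\mu_1}\ge2\cdot2^{-k/\mu}$, and set $C_*=2^{k/\mu}C_k$.

Suppose $e_l\ge C_*2^{-0.9l}$ at some large level. Then (15) gives $e_{l+k}\ge2^{-k/\mu}e_l$, and the same condition holds at level $l+k$. Induction gives the required lower bound along $l,l+k,l+2k,\dots$. Inequality (15) with smaller increments covers the remaining large levels.

Otherwise, $\sum_if(H_N^{(i)})=O(N^{0.1})$. Let $\mathcal B=\{i:H_N^{(i)}>1/2\}$, and write $\iota_N=|\mathcal B|+D_1-D_2$, where
$$D_1=-\sum_{i\notin\mathcal B}\log P(U_i|U^{i-1},Y^N),\qquad D_2=\sum_{i\in\mathcal B}\log\big(2P(U_i|U^{i-1},Y^N)\big).$$
Both have expectation $O(N^{0.1})$, and $D_1\ge0$. Successive conditioning gives $\mathbb E2^{-D_2}\le1$, so the negative part of $D_2$ has expectation at most $1/\ln2$. Therefore $\mathbb E|\iota_N-\mathbb E\iota_N|=O(N^{0.1})$, contrary to the hypothesis.

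Finally, let $\mathcal A$ be the information set of a code with SC block error probability at most $1/N$. By (1), $H_N^{(i)}\le2/\sqrt N$ on $\mathcal A$. By (3),
$$N\,\mathsf I(W)\ge\sum_i\big(1-H_N^{(i)}\big)\ge|\mathcal A|+Ne_n-2\sum_{i\in\mathcal A}H_N^{(i)}.$$
The gap is thus at least $e_n-4/\sqrt N$. Since $\mu>2$, the second claim follows after reducing $c$. ∎

### C. Proofs of Theorem 3 and Corollary 1

**Lemma 4 (Stack representation).** The checks and $U^{i-1}$ determine each other. At each time, the stack bits and the checks just emitted number at most $1+\log L$.

*Proof.* Consider an interval of length $2^j$. By (4), its first $i_j-1$ transform coordinates are equivalent to the first $i_{j-1}-1$ coordinates of each half, together with the check if $i_j$ is even. Induction proves the first claim, since $i_0=1$.

At time $t$, the stack has one entry for each $1$ in the binary expansion of $t$. The number of merges at that time is the number of trailing zeros. These two numbers sum to at most $1+\log L$. ∎

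Let $Z_t$ be the channel state together with the stack. Let $O_t$ be the output together with the checks emitted at time $t$. Given the past, the law of $(Z_t,O_t)$ depends only on $Z_{t-1}$ and $t$. By Lemma 4, $O^L$ is equivalent to $(U^{i-1},Y^L)$, and step 1 of Algorithm 1 computes it correctly. With finite outputs, $(Z_t,O_t)$ takes at most $B=2s|\mathcal Y|L$ values.

Let $P_t$ be the true law of $(O^t,Z_t)$. For the analysis, run the algorithm along every observation history, with independent randomness at each extension. Let $\hat J_t(\cdot|o^{t-1})$ be the empirical distribution of the $M$ simulated pairs $(O_t,Z_t)$ before any is rejected. Define random probability distributions by $\hat P_0=\hat\alpha_0$ and
$$\hat P_t(o^t,z)=\hat P_{t-1}(o^{t-1})\,\hat J_t(o_t,z|o^{t-1}).$$
On histories of positive $\hat P_t$-mass, $\hat\alpha_t$ is exactly the conditional law of $Z_t$ under $\hat P_t$. Histories on which the algorithm has stopped have mass zero.

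An empirical distribution of $M$ samples on $B$ points has expected $\ell_1$ error at most $\sqrt{B/M}$. So $\hat P_t$ is within this expected distance of the law obtained by applying one true transition to $\hat P_{t-1}$. A Markov kernel does not increase $\ell_1$ distance. Hence
$$\mathbb E\|\hat P_L-P_L\|_1\le\|\hat\pi-\pi\|_1+L\sqrt{B/M}\le\|\hat\pi-\pi\|_1+\delta.$$

For each history $o$, the triangle inequality gives
$$P_L(o)\,\big\|\hat\alpha_L-P_L(\cdot|o)\big\|_1\le2\sum_z|\hat P_L(o,z)-P_L(o,z)|.$$
If $\hat P_L(o)=0$, this holds for any choice of $\hat\alpha_L$. The error in the probability of the stack bit is at most half the norm on the left. Summing over $o$ proves the accuracy bound. There are $LM$ simulated transitions, each costing $O(\log L)$.

With trellis access, the same argument applies without sampling error. Each of the $L$ forward steps handles $A$ branches and at most $L$ stack contents. This proves Theorem 3. ∎

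*Estimating $\pi$.* Run $O(s/\delta^2)$ independent copies of the state chain for $O(\tau\log(2/\delta))$ steps. With probability at least $0.99$, the empirical distribution $\hat\pi$ of their final states satisfies $\|\hat\pi-\pi\|_1\le\delta$. A burn-in of the same form supplies nearly stationary blocks for the Monte Carlo estimates below.

*Proof of Corollary 1.* Use Theorem 3 with $L=N\ge4$, with both $\delta$ and $\|\hat\pi-\pi\|_1$ at most $N^{-2}/32$. Thresholding $\hat p$ increases the MAP error probability by at most twice the mean estimation error. Thus every index with $H_N^{(i)}\le N^{-3}$ has error probability at most $N^{-2}/4$.

Estimate all bit error probabilities to within $N^{-2}/4$ by Monte Carlo. Keep the indices whose estimates are at most $N^{-2}/2$. Theorem 1 with $\nu=3$ gives the rate, and a union bound gives the block error probability. Since $\tau\le N$ and $s\le A$, the total cost is $AN^{O(1)}$. ∎

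### D. Proof of Theorem 4

We need a quantitative form of a familiar fast-polarization estimate [17], [18].

**Lemma 5.** Let $\zeta_0>0$. Let $\zeta_k$ evolve by $\zeta\mapsto2\zeta$ at minus steps and $\zeta\mapsto\zeta^2$ at plus steps. Let $r_k$ count the plus steps among the first $k$. With probability at least $1-3\zeta_0^{1/4}$, we have $\zeta_k\le2^{-2^{r_k}}$ for all $k$.

*Proof.* Let $R_r$ be the number of minus steps taken after exactly $r$ plus steps. It is geometric, with $\mathbb E2^{R_r/2}=1/(2-\sqrt2)<2$. With $R=\sum_{r\ge0}2^{-r}R_r$, the recursion gives
$$\log(1/\zeta_k)\ge2^{r_k}\big(\log(1/\zeta_0)-R\big).$$
Since $R/4$ is a convex combination of the variables $R_r/2$, we have $\mathbb E2^{R/4}<2$. Markov's inequality gives $\mathbb P\big(R>\log(1/\zeta_0)-1\big)\le3\zeta_0^{1/4}$. ∎

Choose $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\rho^2$. By (7) with $\mu=5$, the choice of $L_1$ ensures
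$$L_1\ge L_0,\qquad\frac1{L_1}\sum_if\big(H_{L_1}^{(i)}\big)\le\rho,\qquad2^{-\lfloor L_1/\tau\rfloor}\le\rho.\tag{16}$$

*Step 1: the frames.* Clipping an exact posterior increases its logarithmic loss by at most $\log\frac1{1-\rho}$. On $[\rho,1-\rho]$, the loss is $O(1/\rho)$-Lipschitz. By Theorem 3, each clipped estimate therefore has cross-entropy at most $H_{L_0}^{(i)}+O(\rho)$. By (3) with $E\le\log s$, the average cross-entropy on a frame is at most $\bar H+O(\rho)$.

*Step 2: the middle levels.* Fix the outputs and the decoder's randomness. The successive estimates on a frame define a probability distribution on that frame's inputs. The rules $F,G$ compute the exact SC posteriors of the product of these distributions. By the chain rule, they preserve the total logarithmic loss for every input word, whether or not the true frames are independent.

Let $c_i$ be the cross-entropy of the resulting estimate of bit $i$ at length $L_1$. Then $c_i\ge H_{L_1}^{(i)}$. Step 1 and (3) show that $c_i-H_{L_1}^{(i)}$ has average $O(\rho)$. This difference therefore exceeds $\sqrt\rho/4$ on only an $O(\sqrt\rho)$ fraction of the indices.

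Next apply $1-h\le\mathbf 1\{h\le\theta\}+f(h)/\theta$ with $\theta=\sqrt\rho/4$. By (3) and (16), a fraction at least $\mathsf I(W)-O(\sqrt\rho)$ of the indices have $H_{L_1}^{(i)}\le\sqrt\rho/4$.

A wrong hard decision incurs at least one bit of loss, so its probability $p_i$ is at most $c_i$. Thus a fraction at least $\mathsf I(W)-O(\sqrt\rho)$ of the indices have $p_i\le\sqrt\rho/2$. Monte Carlo simulation at length $L_1$ finds, with probability at least $0.99$, a set $\mathcal G\subseteq[L_1]$ that contains all these indices and only indices with $p_i\le\sqrt\rho$.

*Step 3: the upper levels.* Fix $i\in\mathcal G$. For a decoder message, let $w$ be the probability it gives to the wrong bit divided by the probability it gives to the true bit. Let $w_b$ be this ratio for bit $i$ of the $b$th block of length $L_1$, just after the limiter. It equals $\rho^{1/2}$ if the hard decision is right and $\rho^{-1/2}$ otherwise.

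Condition on everything up to the end of block $b-2$. By (16), the state at the start of block $b$ is within $\rho$ of stationarity. The conditional error probability is therefore at most $2\sqrt\rho$, and the conditional expectation of $\sqrt{w_b}$ is at most $3\rho^{1/4}$. For any set $\mathcal D$ of blocks, Cauchy–Schwarz and successive conditioning give
$$\mathbb E\prod_{b\in\mathcal D}w_b^{1/4}\le\Big(\mathbb E\prod_{\substack{b\in\mathcal D\\ b\text{ odd}}}\sqrt{w_b}\Big)^{1/2}\Big(\mathbb E\prod_{\substack{b\in\mathcal D\\ b\text{ even}}}\sqrt{w_b}\Big)^{1/2}\le\zeta_0^{|\mathcal D|},\qquad\zeta_0=2\rho^{1/8}.\tag{17}$$

The rule $F$ maps two ratios $w',w''$ to $(w'+w'')/(1+w'w'')\le w'+w''$. With the true earlier bits, $G$ maps them to $w'w''$. Consider a descendant of $i$ at length $N=2^kL_1$. Its value of $w^{1/4}$ is at most the polynomial in the variables $w_b^{1/4}$ formed by adding at minus steps and multiplying at plus steps.

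This polynomial has nonnegative coefficients. It is multilinear, because the two arguments of each operation involve disjoint blocks. By (17), its expectation is at most its value at $(\zeta_0,\dots,\zeta_0)$, which is $\zeta_k$. A wrong decision implies $w\ge1$, so the descendant's error probability is at most $\zeta_k$.

*The information set.* Select all descendants of $\mathcal G$ with $\zeta_k\le2^{-N^\gamma}/N$. A union bound gives block error probability at most $2^{-N^\gamma}$.

For the rate, choose $\gamma<\gamma'<1/2$. If $C(\gamma)$ is large enough, then $2^{\gamma'k}\ge N^\gamma+\log N$, and Hoeffding's inequality gives $\mathbb P(r_k<\gamma'k)\le\varepsilon/2$. By Lemma 5, the rate is at least
$$\mathsf I(W)-O(\sqrt\rho)-3\zeta_0^{1/4}-\varepsilon/2\ \ge\ \mathsf I(W)-\varepsilon,$$
provided the constant in $\rho=c\,\varepsilon^{32}$ is small enough.

*Cost.* The design estimates $\pi$, simulates blocks of length $L_1$, and evaluates the recursion for $\zeta_k$ on a tree with $O(N)$ nodes. This takes $A\,\mathrm{poly}(\Lambda/\varepsilon)+O(N)$ operations. The decoder requests $L_0$ posteriors from each of $N/L_0$ frames. Each request costs $O(AL_0^4\rho^{-4}\log L_0)$, and the other levels cost $O(N\log N)$ in total. ∎

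### E. Proof of Theorem 5

Arrange the states on a cycle, and give each state $\sigma$ a label $z_\sigma\in\{0,1\}$. At each time, the state jumps to a uniform position with probability $p=1/(8\log s)$, and otherwise advances by one. The output is $Y_t=X_t\oplus z_{S_t}$. The family consists of all labelings.

The stationary law is uniform, and $\tau\le\lceil1/p\rceil$. The noise has entropy rate at most $h_2(p)+p\log s$, which is at most $1/4$ for large $s$. Hence $\mathsf I(W)\ge3/4$.

Choose the labels independently and uniformly. A simulator call can be answered by reading one label, so we may let the scheme read any $Q$ labels adaptively. Assume $N\le s$, since otherwise there is nothing to prove. Call a transmission time $t$ *exposed* if the scheme ever reads the label of $S_t$, or if $S_t$ is also visited at another transmission time.

*Few times are exposed.* Condition on the jump times. They divide the transmission into segments with independent uniform starting states. Fix a segment of length $m$, and consider a modified experiment in which its noise is replaced by fresh uniform bits.

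In the modified experiment, the segment's position is independent of the labels read and of the states visited in other segments. It meets one of these states with probability at most $m(N+Q)/s$. Outcomes in which it meets none have the same probability in both experiments, because its labels are then used only once, as its own noise. So the same bound holds in the original experiment.

The segment containing a given time has expected length at most $2/p$. Thus each time is exposed with probability at most $2(N+Q)/(ps)$.

*Unexposed times carry no information.* Generate the experiment as follows. Draw independent uniform bits $(z'_\sigma)$ and $(Z'_t)$. Answer the reads of the designer and encoder from $z'$, which determines $X^N$. For each visited state not read so far, set its label to $Z'_t$, where $t$ is its first visit. Take all other labels from $z'$. This gives the correct joint distribution.

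Put $Y'=X^N\oplus Z'$. The collection consisting of $Y'$, $z'$, the state path and the scheme's randomness is independent of the message. At unexposed times $Y_t=Y'_t$, and at unvisited states $z_\sigma=z'_\sigma$. Hence the decoder's output is determined by this collection and the list of triples $(t,Y_t,z_{S_t})$ at exposed times.

The list has a prefix-free description with at most $\log s+4$ bits per entry and one final bit. Its entropy bounds the mutual information between the message and the decoder's output. Fano's inequality now gives
$$\frac N8-1\le1+N\,\frac{2(N+Q)}{ps}\,(\log s+4).$$
For $N\ge32$, this implies $N+Q\ge c\,s/\log^2s$. ∎

## VII. Conclusions and Future Work

For Arıkan's code with uniform inputs on an indecomposable FSC, memory leaves the worst-case scaling exponent unchanged. The sufficient block length grows almost linearly in the mixing time and in $\log s$. At a fixed gap and a fixed finite output alphabet, the decoding cost grows almost linearly in $s$, and the term $N\log N$ carries no factor that depends on the channel. Under simulator access, no scheme has a total cost much below linear in $s$ on all rapidly mixing channels.

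Three questions remain open. The first is to extend the coding results to shaped inputs, which for the Honda–Yamamoto scheme requires a counterpart of (8) for entropies near $1$. The second is to reduce the degree of the polynomial in $1/\varepsilon$ in Theorem 4, which we have not optimized. The third is whether preprocessing that is polynomial in both $s$ and $1/\varepsilon$ can make the cost per symbol of very long codes substantially sublinear in $s$. Theorem 5 does not rule this out.
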